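\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tV}{\widetilde V}
\newcommand{\hK}{\widehat K}
\newcommand{\eps}{\varepsilon}

\title{On the rollback synchronization in arbitrary finite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Manita--Simonot model of $N$ processors whose local times are
driven by Poisson flows and rolled back by instantaneous messages. For every
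finite directed graph of messages we show that the local times stay within
$O(\log t)$ of a first passage functional of the isolated strongly connected
components. This determines the speeds, the fluctuations and the clusters in
terms of those components, whether or not their speeds are distinct. The case
of a cascade settles a conjecture of Manita and Simonot. The proof uses
regeneration and an inductive construction of Lyapunov functions.
\end{abstract}

\section{Introduction}

In an optimistic parallel simulation \cite{Jef} every processor advances its
local time without waiting for the others. When it receives a message stamped
with an earlier time, it returns to that time and cancels the messages it has
sent prematurely. The cancellations may force further processors back. One
wants to know how fast each processor progresses in the long run, and which
processors stay close to one another.

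Two processors were analysed by Mitra and Mitrani \cite{MM}. For many identical
processors there are approximations and bounds, see \cite{FK,GAF}. Throughput
formulas for a different, queueing, model of feedforward simulators are given
in \cite{SKR}. The closest work is that of Manita and Simonot \cite{MS,MS2}.
They defined a model on an arbitrary graph and studied the cascade
$1\to2\to\dots\to N$, where processor $j$ has its own rate $\lambda_j$. They
conjectured \cite[Conjecture~13]{MS} that, for distinct rates, the speed of
processor $j$ is $\min_{i\le j}\lambda_i$. They established this for $N\le3$
by means of a planar Lyapunov function, and indicated an extension to cascades
in which each group of equal speed has at most three members. We know of no
later progress on the conjecture.

Here we treat the general model of \cite{MS}: any finite directed graph, cycles
included, and any rates of the Poisson flows. Each strongly connected component
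has a speed of its own when it works in isolation. Call the slowest components
from which $j$ can be reached the \emph{bottlenecks} of $j$. We prove that $j$
moves almost surely with the speed of its bottlenecks, and that its
fluctuations converge to a Brownian first passage functional over them. The
distance between two processors is tight if and only if they have the same
bottlenecks. In the clusters with a single bottleneck the relative coordinates
converge exponentially fast to independent steady states. For the cascade this
proves the conjecture, and shows that equal rates lead to the largest
eigenvalue of a GUE matrix. For a cascade of identical processors started from
zero we also obtain the Tracy--Widom law when $N\to\infty$, $N\le t^{\alpha}$,
$\alpha<3/7$.

The form of the answer has precedents. For stochastic max-plus linear systems
the rule that the slowest upstream component fixes the speed is due to Baccelli
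\cite{Bac}, see also \cite{Mer}. A decomposition into stable clouds for finite
exclusion systems is obtained in \cite{MMPW}. The Brownian functional comes
from the work of Glynn and Whitt \cite{GW} on queues in series, and was related
to random matrices in \cite{Bar,GTW}. Our passage to the Tracy--Widom law
follows Bodineau and Martin \cite{BM}, see also \cite{BS}.

These theories do not apply directly, because the rollback dynamics is not
pathwise monotone: a message from outside can \emph{advance} a component
(Remark~\ref{r:nonmon}). When two components have the same speed they may meet
infinitely often, and such gains could accumulate. The heart of the paper is
the proof that the total gain has an exponential tail. We proceed one component
at a time, so that no multi-dimensional Lyapunov function has to be guessed.

Section~\ref{s:model} describes the model and Section~\ref{s:chain} an embedded
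Markov chain. Section~\ref{s:casc} deals with the cascade, where a pathwise
comparison is available. The main result, Theorem~\ref{t:main}, is stated in
Section~\ref{s:gen}, and its proof is completed in Section~\ref{s:lyap}.
Section~\ref{s:concl} returns to the conjecture. Standard tools are collected
in the Appendix.

\section{Description of the continuous time model}\label{s:model}

\subsection{General model}

Processor $k\in\{1,\dots,N\}$ has a local time $x_k(t)\in\Z$, which is
right-continuous in $t$. The system is driven by independent Poisson flows:
the \emph{ticks} of $k$, of rate $\lambda_k>0$, and the \emph{messages} from
$k$ to $l\ne k$, of rate $\beta_{kl}\ge0$. The pair $(k,l)$ is an \emph{edge}
if $\beta_{kl}>0$. The initial state $x(0)$ is fixed and arbitrary, and no
message is sent before the start.

A tick of $k$ adds $1$ to $x_k$. Suppose now that $k$ sends a message to $l$ at
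time $t$, and write $x=x(t-)$. If a processor $p$ is rolled back to the value
$w$, it cancels some messages on each edge $(p,q)$. Let $\chi_{pq}(w)$ be the
least cancelled timestamp, or $\infty$ if there is none. The cancellation is
described in two different ways in \cite{MS}, and \emph{all our results hold
under either rule}.

\smallskip\noindent
\textbf{Rule I} \cite[Section~2.1]{MS}. A message is stamped with the local
time of its sender, and is stored until that local time falls below the stamp.
Then $\chi_{pq}(w)$ is the least stamp greater than $w$ among the stored
messages from $p$ to $q$.

\smallskip\noindent
\textbf{Rule II.} Every message carries an independent copy of a random vector
$(\Gamma_{pq})$ with entries in $\{0,1,\dots,\infty\}$. We put
$\chi_{pq}(w)=w+\Gamma_{pq}$ if $w<x_p$ and $w+\Gamma_{pq}\le x_p$, and
$\chi_{pq}(w)=\infty$ otherwise. For the cascade, independent geometric entries
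give the Markov transitions of \cite[Section~3]{MS}.

\smallskip
In both cases $\chi_{pq}$ is nondecreasing, $\chi_{pq}(w)\ge w$, and
$\chi_{pq}(x_p)=\infty$. The state $x(t)$ reached after all the rollbacks is
the greatest $y\in\Z^N$ such that
\begin{equation}\label{e:sys}
y\le x,\qquad y_l\le x_k,\qquad y_q\le\chi_{pq}(y_p)\ \text{ for all edges }(p,q).
\end{equation}
Write $i\preceq j$ if $i=j$ or there is a directed path from $i$ to $j$. One
solution of \eqref{e:sys} is
\begin{equation}\label{e:sol}
y_q=\min(x_q,x_k)\ \text{ if }l\preceq q,\qquad y_q=x_q\ \text{ otherwise}.
\end{equation}
The coordinatewise maximum of two solutions is a solution, so the greatest one
exists.

\subsection{Isolated networks}

For a set $J$ of processors, the \emph{isolated network} $J$ is obtained by
deleting all other processors and keeping the same flows inside $J$. Put
\[
g_j(t)=\min_{i\preceq j}x_i(t).
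\]
This is a local form of the global virtual time of \cite{Jef}. A time $u$ is
\emph{settled} if $x_j(u)=g_j(u)$ for all $j$.

\begin{lemma}\label{l:basic}
{\rm(a)} A message from $k$ does not change $x_k$. If it lowers $x_q$, then
$k\preceq q$ and the new value of $x_q$ is at least $x_k$. Hence $g_j$ is not
changed by messages, and it increases by $0$ or $1$ at each tick.

{\rm(b)} Let $u$ be settled. Suppose that $x_p(t)\ge x_q(t-)$ for all
$t\in(u,u']$ and all edges $(p,q)$ with $p\notin J$, $q\in J$. Then on $[u,u']$
the process $x_J$ coincides with the isolated network $J$ started at time $u$
from $x_J(u)$, with no stored messages.
\end{lemma}

\begin{proof}
Item (a) holds because $x(t)$ dominates \eqref{e:sol}. For (b), note that the
messages of $p$ stored at time $u$ have stamps at most $g_p(u)$. By (a), $x_p$
never falls below $g_p(u)$, so these messages can be discarded.

We now use induction over the events in $(u,u']$. At a message let $y=x(t)$,
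and let $y'$ be the new state of the isolated network. Since $y_J$ satisfies
the constraints inside $J$, we have $y_J\le y'$. Replace $y_J$ by $y'$ in $y$.
The constraints on edges leaving $J$ still hold, because $\chi_{pq}$ is
nondecreasing. Those on edges entering $J$ hold because
$y'_q\le x_q(t-)\le y_p\le\min(x_p(t-),\chi_{pq}(y_p))$. So we obtain a
solution of \eqref{e:sys}, and $y'\le y_J$ by maximality.
\end{proof}

The letters $B,C,F$ will denote strongly connected components, or simply
\emph{components}. They are partially ordered by $\preceq$, and $\prec$ is the
strict order. We write $g_C$ for the common value of $g_j$, $j\in C$. Let
$A_C(t)$ be the least local time in the isolated network $C$ started from zero.
The processes $A_C$ are nondecreasing. They are independent, being driven by
disjoint sets of flows.

\subsection{The first passage functional}

For a family $f=(f_B)$ of functions vanishing at $0$ define
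\begin{equation}\label{e:Q}
Q_C[f](t)=\inf\sum_{i=1}^k\bigl(f_{B_i}(t_i)-f_{B_i}(t_{i-1})\bigr),
\end{equation}
the infimum being taken over $k\ge1$, chains $B_1\prec\dots\prec B_k=C$ and
times $0=t_0\le\dots\le t_k=t$. This map is $2N$-Lipschitz for the uniform norm
on $[0,t]$. Put $Q_j=Q_C=Q_C[A]$ for $j\in C$. The process $Q_C$ is
nondecreasing, and
\begin{equation}\label{e:Qrec}
Q_C(t)\le A_C(t),\qquad Q_C(t)\le Q_B(s)+A_C(t)-A_C(s)\quad(B\prec C,\ s\le t).
\end{equation}

\section{Definition of the embedded Markov chain}\label{s:chain}

Below $c,a>0$ and $\theta\in(0,1)$ are constants which may change from line to
line. They may depend on the graph, the rates, the rule and $x(0)$. A family of
random variables is \emph{light} if all its members satisfy
$\sP(|\zeta|>r)\le ce^{-ar}$, $r\ge0$, with the same constants.

\paragraph*{Cycles.}
Call an interval $(i-1,i]$, $i=1,2,\dots$, \emph{quiet} if it contains no tick
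and each of its $N$ consecutive parts of length $1/N$ contains a message on
every edge. During a quiet interval the value $g_j$ is carried to $j$ along a
path of fewer than $N$ edges. So the end of the interval is settled, in the
whole network and in every isolated one.

Let $T_0<T_1<\cdots$ be the ends of the quiet intervals, and $T_{-1}=0$. The
pieces of the flows in the \emph{cycles} $(T_{n-1},T_n]$, $n\ge0$, are
independent and identically distributed. Let $\cF_n$ be the past up to $T_n$,
and $\mu$ the mean length of a cycle. Let $K_n$ be the length of the $n$-th
cycle plus the number of ticks in it. The length is geometric, so $K_n$ is
light. Moreover,
\begin{equation}\label{e:sum}
\text{if an index $\tau$ is light, then so is }K_1+\dots+K_\tau .
\end{equation}
Indeed, this sum exceeds $r$ only if $\tau>\eps r$ or
$K_1+\dots+K_{\lfloor\eps r\rfloor}>r$, and one takes $\eps$ small.

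By Lemma~\ref{l:basic}(b) and translation invariance,
$\xi_C(n)=A_C(T_n)-A_C(T_{n-1})$ is a function of the $n$-th cycle. Put
\[
m_C=\sE\,\xi_C(n),\qquad\gamma_C=m_C/\mu,\qquad S_C(n)=\xi_C(1)+\dots+\xi_C(n).
\]

\begin{lemma}\label{l:iso}
For every $\eps>0$ there are $c,a$ such that
$\sP(\sup_{s\le t}|A_C(s)-\gamma_Cs|>\eps t)\le ce^{-at}$. The processes
$n^{-1/2}(A_C(nt)-\gamma_Cnt)$ converge weakly to a Brownian motion of variance
$\sigma_C^2>0$. If $C=\{i\}$, then $\gamma_C=\sigma_C^2=\lambda_i$. If
$|C|\ge2$, then $0<\gamma_C<\min_{i\in C}\lambda_i$.
\end{lemma}

\begin{proof}
The sequence $A_C(T_n)-\gamma_CT_n$ is a centred random walk with light steps,
and $A_C(t)-\gamma_Ct$ varies by at most $(1+\gamma_C)K_n$ in the $n$-th cycle.
Also $T_n>n$ and $T_n/n\to\mu$. The estimate and the convergence now follow
from Chernoff's bound and Donsker's theorem. We have $\gamma_C>0$, since all
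processors may tick before the first message of a cycle. A cycle without ticks
then gives a nonzero step, so $\sigma_C>0$.

If $C=\{i\}$, then $A_C$ is a Poisson process. In general $\xi_C(n)$ is at most
the number of ticks of $i\in C$ in the cycle, whose mean is $\lambda_i\mu$. For
$|C|\ge2$ the inequality is strict when the only tick of the cycle belongs to
$i$.
\end{proof}

\paragraph*{Transitions.}
Put $G_C(n)=g_C(T_n)$. By Lemma~\ref{l:basic}(b), $G(n)$ is a function of
$G(n-1)$ and the $n$-th cycle. Thus $G$ is a Markov chain, under Rule~I as well
as Rule~II, on the set of integer vectors $g$ with $g_C\le g_B$ for
$B\preceq C$. We write $\sP_g$ for its law given $G(0)=g$. Constants never
depend on $g$. Define
\begin{gather*}
D_C(n)=G_C(n)-G_C(0)-S_C(n),\qquad\eta_C(n)=D_C(n)-D_C(n-1),\\
Z_C(n)=\min_{B\prec C}G_B(n)-G_C(n)\in[0,\infty].
\end{gather*}
So $D_C$ is the gain of $C$ over its isolated copy, and $Z_C$ is its distance
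from its ancestors.

\begin{lemma}\label{l:step}
Let $n\ge1$.

{\rm(a)} Both $G_C(n)-G_C(n-1)$ and $\xi_C(n)$ lie in $[0,K_n]$. Hence
$|\eta_C(n)|\le K_n$.

{\rm(b)} If $Z_C(n-1)\ge K_n$, then $\eta_C(n)=0$.

{\rm(c)} For every nonzero vector $(r_C)$ of nonnegative integers there is an
event of positive probability, depending only on the $n$-th cycle, on which
\[
G_C(n)=\min_{B\preceq C}\bigl(G_B(n-1)+r_B\bigr),\qquad\xi_C(n)=r_C
\qquad\text{for all }C.
\]
We call this event an \emph{$r$-step}.
\end{lemma}

\begin{proof}
Item (a) follows from Lemma~\ref{l:basic}(a). In (b), throughout the cycle the
local times in $C$ are at most $G_C(n-1)+K_n$, and those of its strict
ancestors are at least this number. So Lemma~\ref{l:basic}(b) applies with
$J=C$. For (c), let the first unit interval of the cycle contain no message and
exactly $r_C$ ticks of each processor of each $C$, and let the second one be
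quiet.
\end{proof}

The lemma also holds, with the same cycles and the same $r$-steps, in any
isolated network which is a union of components.

\section{Case of a cascade}\label{s:casc}

In this section the edges are $(j,j+1)$, $1\le j<N$. The components are single
processors, $A_j$ counts the ticks of $j$, and
\[
Q_1=A_1,\qquad Q_j(t)=\inf_{s\le t}\bigl(Q_{j-1}(s)+A_j(t)-A_j(s)\bigr).
\]
These are the departure processes of exponential queues in series. Let $R_j(t)$
be the largest number of ticks of $j$ in a subinterval of $(0,t]$ which
contains no message from $j-1$. If $R_j(t)>r$, then some tick in $(0,t]$ is
followed by $r$ more ticks before the next such message. Hence, for integer
$r\ge0$,
\begin{equation}\label{e:R}
\sP(R_j(t)>r)\le\lambda_jt\Bigl(\frac{\lambda_j}{\lambda_j+\beta_{j-1,j}}\Bigr)^r.
\end{equation}

\begin{theorem}\label{t:casc}
In a cascade with $x(0)=0$ we have
$Q_j(t)\le x_j(t)\le Q_j(t)+\sum_{i=2}^jR_i(t)$ for all $j$ and $t$.
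\end{theorem}

\begin{proof}
We use induction on $j$, starting from $x_1=Q_1$. If $j$ has not been rolled
back by time $t$, then $x_j(t)=A_j(t)\ge Q_j(t)$. Otherwise let $s\le t$ be the
time of its last rollback. By Lemma~\ref{l:basic}(a),
$x_j(s)\ge x_k(s)\ge Q_k(s)$ for some $k<j$. Then
$x_j(t)=x_j(s)+A_j(t)-A_j(s)\ge Q_j(t)$ by \eqref{e:Qrec}.

For the upper bound fix $s\le t$. Let $s'$ be the time of the last message from
$j-1$ in $(0,s]$, or $0$ if there is none. Since $Q_{j-1}$ is nondecreasing,
\[
x_j(s')\le x_{j-1}(s')\le Q_{j-1}(s)+\sum_{i=2}^{j-1}R_i(t).
\]
Also $x_j(t)\le x_j(s')+R_j(t)+A_j(t)-A_j(s)$. Take the infimum over $s$.
\end{proof}

The error is explicit in $N$, so the length of the cascade may grow with time.

\begin{cor}[Long cascades]\label{c:TW}
Let $\lambda_j=\lambda$ and $\beta_{j,j+1}=\beta>0$ be fixed, and $x(0)=0$. If
$N=N(t)\to\infty$ and $N\le t^\alpha$ with $\alpha<3/7$, then
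\[
\frac{\lambda t-2\sqrt{\lambda Nt}-x_N(t)}{\sqrt{\lambda t}\;N^{-1/6}}
\]
converges in distribution to the GUE Tracy--Widom law.
\end{cor}

\begin{proof}
We argue as in \cite{BM}. Couple the $A_j$ with independent Brownian motions
$w_j$ by Theorem~\ref{t:KMT}. By Theorem~\ref{t:casc}, \eqref{e:R} and the
Lipschitz property of \eqref{e:Q},
$x_N(t)=\lambda t+\sqrt\lambda\,Q_N[w](t)+O(N\log t)$ with probability tending
to one. Since $N\log t=o(t^{1/2}N^{-1/6})$, Theorem~\ref{t:GUE} gives the
result.
\end{proof}

\section{Case of an arbitrary graph}\label{s:gen}

For a processor $j$ put
\[
v_j=\min_{B\preceq j}\gamma_B,\qquad\cB(j)=\{B\preceq j:\ \gamma_B=v_j\}.
\]
The members of $\cB(j)$ are the \emph{bottlenecks} of $j$. A \emph{cluster} is
a class of processors with the same set of bottlenecks. It is \emph{simple} if
this set has one element. Its relative coordinates are
$Y_J(t)=(x_j(t)-x_{\min J}(t))_{j\in J}$. For independent standard Brownian
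motions $w_B$ put
\[
L_j(t)=\inf\sum_{i=1}^k\sigma_{B_i}\bigl(w_{B_i}(t_i)-w_{B_i}(t_{i-1})\bigr),
\]
where the infimum is over $k\ge1$, chains $B_1\prec\dots\prec B_k$ in $\cB(j)$
and times $0=t_0\le\dots\le t_k=t$.

\begin{theorem}\label{t:main}
For any finite directed graph, any rates and any initial state, the following
statements hold under Rule~I and under Rule~II.
\begin{enumerate}
\item For all $t,r\ge0$,
\[
\sP\Bigl(\max_j\sup_{s\le t}|x_j(s)-Q_j(s)|>r\Bigr)\le c(1+t)e^{-ar}.
\]
In particular $x_j(t)=Q_j(t)+O(\log t)$ almost surely.
\item $x_j(t)/t\to v_j$ almost surely.
\item As $n\to\infty$, the processes $n^{-1/2}(x_j(nt)-v_jnt)$, $1\le j\le N$,
converge jointly, weakly in the Skorokhod space, to $L_j(t)$, $1\le j\le N$.
\item If $\cB(i)=\cB(j)$, the family $\{x_i(t)-x_j(t),\,t\ge0\}$ is light.
Otherwise it is not tight.
\item Let $J_1,\dots,J_d$ be the simple clusters. There are probability laws
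$\pi_{J_i}$, each determined by the isolated network $J_i$ and independent of
$x(0)$, such that
\[
\bigl\|\mathrm{Law}\bigl(Y_{J_1}(t),\dots,Y_{J_d}(t)\bigr)
-\pi_{J_1}\otimes\dots\otimes\pi_{J_d}\bigr\|_{TV}\le ce^{-at}.
\]
\end{enumerate}
\end{theorem}

In Section~\ref{s:casc} we used the fact that a single processor never advances
by more than its isolated copy. For a component this is false.

\begin{rem}\label{r:nonmon}
Take the cycle $1\to2\to3\to1$ with an additional edge $4\to2$, Rule~I and
$x(0)=0$. Let the events be, in this order: a tick of $2$; messages $2\to3$ and
$4\to2$; two ticks of $3$; a message $1\to2$; two ticks of each of $1,2,4$. The
network ends at $(2,2,2,2)$, whereas the isolated cycle ends at $(2,2,1)$. The
message from $4$ caused a cancellation at a moment when it was still harmless.
\end{rem}

The following estimate is the substitute.

\begin{prop}\label{p:key}
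For every component $C$ there are $c,a>0$ such that
\[
\sP_g\Bigl(\sup_{n\ge0}D_C(n)>r\Bigr)\le ce^{-ar}
\qquad\text{for all states $g$ and all }r\ge0 .
\]
\end{prop}

We deduce items 1--3 from it now. The proposition itself and items 4 and 5 need
Lyapunov functions, and are proved in Section~\ref{s:lyap}.

\paragraph{Proof of Theorem~\ref{t:main} (items 1--3).}
\emph{Item 1.} Put
\[
\cE=\max_j|x_j(0)|+\max_{0\le n\le t}K_n
+\max_C\max_{0\le n\le t}\,\sup_{n'\ge n}\bigl(D_C(n')-D_C(n)\bigr).
\]
By Proposition~\ref{p:key} and the Markov property,
$\sP(\cE>r)\le c(1+t)e^{-ar}$. We show that $x_j(s)=Q_j(s)+O(\cE)$ for
$s\le t$, with an implied constant depending only on $N$. Let $n(s)$ be the
index of the cycle containing $s$, with $n(0)=0$. Then $n(s)\le t$, and by
Lemma~\ref{l:basic}(a), for $j\in C$,
\begin{equation}\label{e:interp}
x_j(s)=G_C(n(s))+O(\cE),\qquad A_C(s)=S_C(n(s))+O(\cE),\qquad G_C(0)=O(\cE).
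\end{equation}

Take a chain and times as in \eqref{e:Q}, ending at $C$ and $s$, and let
$n_i=n(t_i)$. We have
\[
G_{B_i}(n_i)\le G_{B_i}(n_{i-1})+S_{B_i}(n_i)-S_{B_i}(n_{i-1})+\cE,
\]
and $G_{B_i}(n_{i-1})\le G_{B_{i-1}}(n_{i-1})$ for $i\ge2$. Summing and using
\eqref{e:interp} we get $x_j(s)\le Q_C(s)+O(\cE)$.

The lower bound is proved by induction along $\prec$. Let $n=n(s)$. If $\eta_C$
vanishes on $\{1,\dots,n\}$, then $x_j(s)=A_C(s)+O(\cE)$, and \eqref{e:Qrec}
applies. Otherwise let $k\le n$ be the last index with $\eta_C(k)\ne0$, and put
$u=T_{k-1}\le s$. By Lemma~\ref{l:step}(b), $G_C(k-1)>G_B(k-1)-K_k$ for some
$B\prec C$. Therefore
\begin{align*}
G_C(n)&\ge G_B(k-1)+S_C(n)-S_C(k-1)-2K_k\\
&\ge Q_B(u)+A_C(s)-A_C(u)-O(\cE)\ \ge\ Q_C(s)-O(\cE),
\end{align*}
by the induction hypothesis, \eqref{e:interp} and \eqref{e:Qrec}. The almost
sure statement follows from the Borel--Cantelli lemma.

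\emph{Item 2.} If $f_B(t)=\gamma_Bt$, then $Q_C[f](t)=v_jt$ for $j\in C$. So
item 1, Lemma~\ref{l:iso} and the Lipschitz property give, for each $\eps>0$,
constants $c,a$ such that
\begin{equation}\label{e:LD}
\sP\Bigl(\sup_{s\le t}|x_j(s)-v_js|>\eps t\Bigr)\le ce^{-at}.
\end{equation}
This implies item 2.

\emph{Item 3.} For $j\in C$ we have $n^{-1/2}(Q_j(nt)-v_jnt)=Q_C[f^n](t)$,
where
\[
f_B^n(t)=n^{-1/2}\bigl(A_B(nt)-\gamma_Bnt\bigr)+\sqrt n\,(\gamma_B-v_j)\,t .
\]
By Lemma~\ref{l:iso}, independence, Skorokhod's representation and the
Lipschitz property, we may replace the first term by $\sigma_Bw_B(t)$, for all
$B$ and $j$ at once. Then $Q_C[f^n]\le L_j$, because a chain of bottlenecks can
be completed by $C$ with an interval of zero length.

Conversely, let $t$ range over a compact set. A sum in \eqref{e:Q} which does
not exceed $L_j(t)+1$ gives total time $O(n^{-1/2})$ to components outside
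$\cB(j)$, since their drifts are positive and of order $\sqrt n$. Give these
intervals to the neighbouring bottlenecks of the chain, or to any bottleneck if
the chain has none. This removes a nonnegative drift term and, by uniform
continuity, changes the Brownian part by $o(1)$. Thus $Q_C[f^n]\to L_j$ locally
uniformly. Item 1 transfers the convergence from $Q_j$ to $x_j$. \qed

\section{Construction of Lyapunov functions}\label{s:lyap}

\subsection{Fast and slow ancestors}

Let $\cA$ be a nonempty family of components which contains all ancestors of
its members, and let $m>0$. Split $\cA$ into a slow part
$\cA_-=\{B\in\cA:\,m_B\le m\}$ and a fast part $\cA_+=\cA\setminus\cA_-$. Put
\[
U(n)=\min_{B\in\cA}G_B(n),\qquad V(n)=\min_{B\in\cA_-}G_B(n),\qquad
W(n)=V(n)-U(n)\ge0,
\]
with $V=W=\infty$ if $\cA_-$ is empty. Thus $W$ is the lag of the fast
components behind the slow ones.

\begin{lemma}\label{l:fast}
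Let $R(n)$ be an adapted process whose increments $\Delta R=R(n+1)-R(n)$
satisfy $\sE(\Delta R\,|\,\cF_n)\le m$ and $|\Delta R|\le K_{n+1}+\bar h$ for a
constant $\bar h$. There are positive constants $a,c,\kappa_F$ and $\theta<1$,
with $\sE\,e^{aK_1}<\infty$, such that
$H(n)=\sum_{F\in\cA_+}\kappa_Fe^{a(R(n)-G_F(n))}$ satisfies
\[
\sE\bigl(H(n+1)\,|\,\cF_n\bigr)\le\theta H(n)+c\,e^{a(R(n)-V(n))}.
\]
\end{lemma}

\begin{proof}
Let $F\in\cA_+$ and $H_F=e^{a(R-G_F)}$. The variable $\Delta R-\xi_F(n+1)$ has
conditional mean at most $m-m_F<0$ and modulus at most $2K_{n+1}+\bar h$. So
for small $a$ we have $c_0:=\sE\,e^{a(2K_1+\bar h)}<\infty$ and
$\sE(e^{a(\Delta R-\xi_F(n+1))}\,|\,\cF_n)\le\theta_0<1$.

If $\eta_F(n+1)=0$, then $H_F(n+1)=H_F(n)e^{a(\Delta R-\xi_F(n+1))}$.
Otherwise, by Lemma~\ref{l:step}, $G_F(n+1)\ge G_F(n)>G_B(n)-K_{n+1}$ for some
$B\prec F$, and $B\in\cA$. Hence
\[
\sE\bigl(H_F(n+1)\,|\,\cF_n\bigr)\le\theta_0H_F(n)
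+c_0\sum_{F'\in\cA_+,\,F'\prec F}H_{F'}(n)+c_0\,e^{a(R(n)-V(n))}.
\]
Number the fast components $F_1,F_2,\dots$ so that ancestors come first, and
take $\kappa_{F_i}=\eps^i$. The claim follows with $\theta=\theta_0+c_0N\eps$,
which is less than $1$ for small $\eps$.
\end{proof}

\begin{lemma}\label{l:slow}
Suppose that $\cA_-$ is nonempty and that Proposition~\ref{p:key} holds for its
members.

{\rm(a)} There is a function $h$, with $0\le h\le\bar h<\infty$, such that
$\tV(n)-mn$ is a supermartingale, where $\tV(n)=V(n)+h(G(n))$.

{\rm(b)} There is an adapted process $H^*\ge1$ such that
\begin{equation}\label{e:drift}
c^{-1}e^{aW(n)}\le H^*(n)\le c\,e^{aW(n)},\qquad
\sE\bigl(H^*(n+1)\,|\,\cF_n\bigr)\le\theta H^*(n)+c .
\end{equation}

{\rm(c)} The time $\rho=\min\{n\ge1:W(n)=0\}$ satisfies
$\sP_g(\rho>n)\le c\,e^{aW(0)}\theta^n$.
\end{lemma}

\begin{proof}
(a) We use the Snell envelope. Let $h_k(g)$ be the supremum of
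$\sE_g(V(\tau)-V(0)-m\tau)$ over stopping times $\tau\le k$. Then $h_0=0$ and
\[
h_{k+1}(g)=\max\bigl\{0,\ \sE_g\bigl(V(1)-V(0)-m+h_k(G(1))\bigr)\bigr\}.
\]
Choose $B\in\cA_-$ with $G_B(0)=V(0)$. Then
$V(\tau)-V(0)\le S_B(\tau)+\sup_nD_B(n)$, and
$\sE_gS_B(\tau)=m_B\sE_g\tau\le m\,\sE_g\tau$. By the hypothesis the $h_k$ are
bounded uniformly in $k$ and $g$. Their increasing limit $h$ has the required
property.

(b) Apply Lemma~\ref{l:fast} with $R=\tV$ and put $H^*=1+H$.

(c) If $\cA_+$ is empty, then $W\equiv0$. Otherwise let $W(n)\le r_0$, where
$r_0\ge1$ is an integer. Consider the $r$-step with $r_B=r_0$ on $\cA_+$ and
$r_B=0$ elsewhere. It gives $U(n+1)=V(n+1)=V(n)$, that is $W(n+1)=0$. It
remains to apply Lemma~\ref{l:ret} of the Appendix.
\end{proof}

\subsection{Proof of Proposition~\ref{p:key}: large lag}

We use induction along $\prec$. If $C$ has no strict ancestor, then
$D_C\equiv0$. Otherwise take
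\[
\cA=\{B:\,B\prec C\},\qquad m=m_C,
\]
and omit the index $C$ in $D,\eta,S,Z$. Note that $Z=U-G_C$. In this subsection
we reduce the proof to the case $W(0)=0$. If $\cA_+$ is empty, then $W\equiv0$
and there is nothing to reduce. So assume that it is not empty.

Apply Lemma~\ref{l:fast} with $R=S$. When $W>0$, the minimum $U$ is attained on
$\cA_+$, so $H$ lies between two constant multiples of $e^{a(S-U)}$. Also
$e^{a(S-V)}=e^{-aW}e^{a(S-U)}$. Hence there are $W^*>0$ and $\theta_1<1$ such
that $\sE(H(n+1)\,|\,\cF_n)\le\theta_1H(n)$ on $\{W(n)>W^*\}$. For
$\nu=\min\{n\ge0:W(n)\le W^*\}\le\infty$ we obtain
\[
\sE_g\bigl(e^{a(S(n)-U(n))};\ n<\nu\bigr)\le c\,\theta_1^ne^{-aU(0)}.
\]

Let $\tau_1,\tau_2,\dots$ be the successive indices $n$ with $1\le n\le\nu$ and
$\eta(n)\ne0$; missing ones are put equal to $\infty$. On $\{\tau_1=n+1\}$ we
have $n<\nu$ and $K_{n+1}>Z(n)=U(n)-G_C(0)-S(n)$. Since $K_{n+1}$ is
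independent of $\cF_n$, Markov's inequality gives
\begin{equation}\label{e:tau}
\sP_g(\tau_1=n+1)\le c\,\theta_1^ne^{-aZ(0)}\le c\,\theta_1^n .
\end{equation}
In particular $\sP_g(\tau_1<\infty)\le1/2$ when $Z(0)$ is at least some integer
$z^*\ge1$. The $r$-step with $r_B=z^*$ on $\cA$ and $r_B=0$ elsewhere has
$\eta=0$ and increases $Z$ by $z^*$. So $\inf_g\sP_g(\tau_1=\infty)>0$.
Together with \eqref{e:tau} this yields, for small $a'>0$,
\[
\theta_2:=\sup_g\sE_g\bigl(e^{a'\tau_1};\ \tau_1<\infty\bigr)<1 .
\]
By the strong Markov property,
$\sE_g(e^{a'\tau_i};\,\tau_i<\infty)\le\theta_2^i$. Summing over $i$, we see
that the last finite $\tau_i$ (taken to be $0$ if there is none) is light,
uniformly in $g$. By \eqref{e:sum} and Lemma~\ref{l:step}(a), so is
$\sup_{n\le\nu}D(n)$.

If $\cA_-$ is empty, then $\nu=\infty$ and the proof is finished. Otherwise
Lemma~\ref{l:slow} applies, by the induction hypothesis. It shows that
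$\nu<\infty$ and that the time from $\nu$ to the next zero of $W$ is light. By
\eqref{e:sum}, the variation of $D$ during this time is light too. By the
strong Markov property it remains to consider states with $W(0)=0$.

\subsection{Proof of Proposition~\ref{p:key}: zero lag}

Let $0=\rho_0<\rho_1<\cdots$ be the zeros of $W$. Write $\sE^i$ and $\sP^i$ for
conditioning on $\cF_{\rho_i}$, and put
\[
\hK_i=\sum_{n=\rho_i+1}^{\rho_{i+1}}K_n,\qquad z_i=\tV(\rho_i)-G_C(\rho_i).
\]
By Lemma~\ref{l:slow}(c) and \eqref{e:sum}, there is $b>0$ with
$\sE^ie^{3b\hK_i}\le c$. Since $U(\rho_i)=V(\rho_i)$, we have
$0\le Z(\rho_i)\le z_i\le Z(\rho_i)+\bar h$. Let $I_i$ be the indicator of the
event $\{\hK_i>z_i-\bar h\}$, so that
\begin{equation}\label{e:I}
I_i\le e^{b(\hK_i+\bar h-z_i)}.
\end{equation}
If $I_i=0$, then $Z(n-1)\ge K_n$ for $\rho_i<n\le\rho_{i+1}$ by
Lemma~\ref{l:step}(a), and therefore $D$ is constant on $[\rho_i,\rho_{i+1}]$.

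Put $\delta_i=z_{i+1}-z_i$ and $\zeta_i=D(\rho_{i+1})-D(\rho_i)$. We have
$|\delta_i|\le\hK_i+\bar h$ and $|\zeta_i|\le\hK_iI_i$. Moreover, for some
constants $c_1$ and $p_0>0$,
\begin{equation}\label{e:three}
\sE^i|\zeta_i|\le c_1e^{-bz_i},\qquad
\sE^i(\delta_i+\zeta_i)\le0,\qquad
\sP^i(\delta_i\ge1)\ge p_0 .
\end{equation}
The first inequality follows from \eqref{e:I}. For the second,
$\delta_i+\zeta_i$ is the increment of the supermartingale $\tV-S$ over
$[\rho_i,\rho_{i+1}]$. Optional stopping applies, because all partial
increments over this interval are bounded by $\hK_i+\bar h$. For the third,
take the $r$-step with $r_B=\lceil\bar h\rceil+1$ on $\cA$ and $r_B=0$
elsewhere. It shifts all $G_B$, $B\in\cA$, by the same amount and does not move
$G_C$. So $\rho_{i+1}=\rho_i+1$ and $\delta_i\ge1$.

\paragraph*{Definition of the function $\varphi$.}
The idea is to pay for the possible gain $\zeta_i$ by convexity, as one does
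with the scale function of a one-dimensional diffusion. Put
$M=2e^b(c_1+1)/(p_0b)$ and, for $z\ge0$,
\[
\psi(z)=\exp\bigl(-Me^{-bz}\bigr),\qquad
\varphi(z)=\int_z^\infty\bigl(1-\psi(y)\bigr)\,dy .
\]
Then $0\le\varphi(z)\le Mb^{-1}e^{-bz}$, $\varphi'=\psi-1$ and
$\varphi''(z)=Mbe^{-bz}\psi(z)$. On $[z,z+1]$ the second derivative is at least
$Mbe^{-b}e^{-bz}\psi(z)$. By convexity and Taylor's formula, for
$z+\delta\ge0$,
\begin{equation}\label{e:taylor}
\varphi(z+\delta)-\varphi(z)\ge(\psi(z)-1)\,\delta
+\tfrac12Mbe^{-b}e^{-bz}\psi(z)\,\mathbf 1_{\{\delta\ge1\}} .
\end{equation}

\paragraph*{The drift condition.}
Consider $X_i=D(\rho_i)-\varphi(z_i)$ and $\Delta_i=X_{i+1}-X_i$. By
\eqref{e:taylor},
\[
\Delta_i\le\psi(z_i)\,\zeta_i+\bigl(1-\psi(z_i)\bigr)(\delta_i+\zeta_i)
-\tfrac12Mbe^{-b}e^{-bz_i}\psi(z_i)\,\mathbf 1_{\{\delta_i\ge1\}} .
\]
Now \eqref{e:three} and the choice of $M$ give
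\[
\sE^i\Delta_i\le-\psi(z_i)e^{-bz_i}\le-e^{-M}e^{-bz_i}.
\]
This drift is small for large $z_i$, but so is the second moment. Indeed, by
\eqref{e:I} and the bound on $\varphi$,
\[
|\Delta_i|\le\bigl(\hK_i+M/b\bigr)\min\bigl(1,\,e^{b(\hK_i+\bar h-z_i)}\bigr),
\]
whence $\sE^i(\Delta_i^2e^{b|\Delta_i|})\le ce^{-bz_i}$. Since
$e^y\le1+y+y^2e^{|y|}$, there are $a\in(0,b]$ and $\eps>0$ with
\[
\sE^ie^{a\Delta_i}\le1-\eps e^{-bz_i}.
\]
Multiply by $e^{aX_i}$, take expectations and sum over $i$. As $X_0\le0$, we
get
\[
\sum_{i\ge0}\sE_g\,e^{aX_i-bz_i}\le1/\eps .
\]

Finally, $D(0)=0$, and $D$ changes only on intervals $[\rho_i,\rho_{i+1}]$ with
$I_i=1$. On such an interval $D\le X_i+M/b+\hK_i$. Using \eqref{e:I} once more,
\[
\sE_g\exp\Bigl(a\sup_nD(n)\Bigr)
\le1+\sum_{i\ge0}\sE_g\bigl(e^{a(X_i+M/b+\hK_i)}I_i\bigr)
\le1+c\sum_{i\ge0}\sE_g\,e^{aX_i-bz_i}\le1+\frac c\eps .
\]
This completes the induction and proves Proposition~\ref{p:key}. \qed

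\smallskip
From now on Lemma~\ref{l:slow} may be used whenever $\cA_-$ is nonempty.

\subsection{Proof of Theorem~\ref{t:main} (items 4 and 5)}

We need a simple renewal estimate. Let stopping times $n_0<n_1<\cdots$ cut the
time axis into \emph{blocks} $[0,T_{n_0})$, $[T_{n_0},T_{n_1}),\dots$ The
\emph{weight} of a block is the sum of $K_n$ over its cycles. Suppose that
$n_0$ is light, and that $n_{i+1}-n_i$ is light conditionally on $\cF_{n_i}$,
with fixed constants. Then
\begin{equation}\label{e:block}
\text{the weight of the block containing $t$ is light, uniformly in $t$.}
\end{equation}
Indeed, if this block begins at the integer $u\le t$, its weight exceeds $t-u$.
By \eqref{e:sum}, the probability that its weight exceeds $r$ is therefore at
most $\sum_{u\le t}ce^{-a\max(r,t-u)}\le c'(1+r)e^{-ar}$.

\emph{Item 4.} Take $\cA=\{B:B\preceq j\}$ and $m=\mu v_j$. Then
$\cA_-=\cB(j)$ and $U(n)=x_j(T_n)$. Let the $n_i$ be the zeros of $W$. Since
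$W(0)\le2\max_k|x_k(0)|+K_0$ is light, Lemma~\ref{l:slow}(c) shows that
\eqref{e:block} applies. At the times $T_{n_i}$ the three quantities $x_j$,
$g_j$ and $\min_{B\in\cB(j)}g_B$ coincide. Afterwards none of them falls below
this common value, and each gains at most $1$ per tick. So
\[
\Bigl|x_j(t)-\min_{B\in\cB(j)}g_B(t)\Bigr|
\]
is at most $2\max_k|x_k(0)|$ plus the weight of the block containing $t$. This
proves the first assertion.

Now let $\cB(i)\ne\cB(j)$. If $v_i\ne v_j$, use item 2. Otherwise, say,
$B\in\cB(j)\setminus\cB(i)$. By item 3, $t^{-1/2}(x_i(t)-x_j(t))$ converges in
law to $L_i(1)-L_j(1)\ge L_i(1)-\sigma_Bw_B(1)$. The last two terms are
independent and $\sigma_B>0$. So the limit is positive with positive
probability, which excludes tightness.

\emph{Item 5.} Let $J$ be a simple cluster with bottleneck $B$. If
$i\preceq j\in J$, then $v_i\ge\gamma_B$, and equality forces $\cB(i)=\{B\}$,
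that is $i\in J$. Equality holds in particular when $B\preceq i$. Thus $J$ is a
union of components, all of them reachable from $B$ inside $J$, and
\begin{equation}\label{e:enter}
v_p>v_q\quad\text{for every edge $(p,q)$ with $p\notin J$, $q\in J$.}
\end{equation}

Extend the flows to negative times. For $s\ge0$ let $x'$ be the isolated
network $J$ started from zero at time $-s$, and let $Y'_J$ be its relative
coordinates. All its processors have the single bottleneck $B$. By item 4 the
differences $x'_i(0)-x'_j(0)$ are light, uniformly in $s$.

Apply Lemma~\ref{l:slow} with $m=m_B$ twice, along the same cycles: to $x$,
with $\cA$ the family of components from which $J$ can be reached, and to $x'$,
with $\cA$ the family of all its components. Both times $\cA_-=\{B\}$. Denote
the lags by $W$ and $W'$; their initial values are light. The sum of the two
processes $H^*$ satisfies the drift inequality in \eqref{e:drift}. If both lags
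are at most $r_0$, the $r$-step with $r_B=0$ and all other entries equal to
$r_0$ makes both of them zero. (If there is no other component, they vanish
identically.) By Lemma~\ref{l:ret}, \eqref{e:block} applies to the common zeros
of $W$ and $W'$.

Hence, outside an event of probability at most $ce^{-at}$, there is a time
$u=T_n\in[t/2,t]$ at which $Y_J(u)=Y'_J(u)=0$. By \eqref{e:LD} and
\eqref{e:enter}, outside another such event we have $x_p(t')\ge x_q(t'-)$ for
all $t'\ge t/2$ and all edges $(p,q)$ entering $J$. Lemma~\ref{l:basic}(b) and
translation invariance then give $Y_J(t)=Y'_J(t)$.

Let $\pi_J^t$ be the law at time $t$ of the relative coordinates of the
isolated network $J$ started from zero at time $0$. Then $Y'_J(t)$ has law
$\pi_J^{t+s}$. The vectors $Y'_J(t)$ of different clusters are independent,
since they use disjoint sets of flows. Consequently
\[
\sup_{s\ge0}\bigl\|\mathrm{Law}\bigl(Y_{J_1}(t),\dots,Y_{J_d}(t)\bigr)
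-\pi_{J_1}^{t+s}\otimes\dots\otimes\pi_{J_d}^{t+s}\bigr\|_{TV}\le ce^{-at}.
\]
It follows that each family $\pi_J^t$ is Cauchy in total variation as
$t\to\infty$. Call its limit $\pi_J$ and let $s\to\infty$. \qed

\section{Conclusions and perspectives}\label{s:concl}

\subsection{Decomposition of a cascade into groups}

\begin{cor}\label{c:conj}
Consider a cascade of $N\ge2$ processors with arbitrary positive rates, and put
$\ell(j)=\min_{i\le j}\lambda_i$.
\begin{enumerate}
\item $x_j(t)/t\to\ell(j)$ almost surely.
\item Let $d_j$ be the number of $i\le j$ with $\lambda_i=\ell(j)$. Then
$(\ell(j)t-x_j(t))/\sqrt{\ell(j)t}$ converges in law to the largest eigenvalue
of a $d_j\times d_j$ GUE matrix.
\item The clusters are intervals, and a new one begins at $j\ge2$ exactly when
$\lambda_j\le\ell(j-1)$.
\item The vector $(x_j(t)-x_1(t))_{j\ge2}$ has a limit law if and only if
$\lambda_1<\min_{j\ge2}\lambda_j$. In that case it converges exponentially fast
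in total variation.
\end{enumerate}
\end{cor}

\begin{proof}
Here $\gamma_{\{i\}}=\sigma_{\{i\}}^2=\lambda_i$, and $\cB(j)$ is the chain
$\{i\le j:\lambda_i=\ell(j)\}$. Apply Theorems~\ref{t:main} and~\ref{t:GUE}.
\end{proof}

Item 1 contains Conjecture~13 of \cite{MS}. For distinct rates all clusters are
simple, and they are the groups introduced in \cite[Section~8]{MS}. Items 3 and
5 of Theorem~\ref{t:main} give two precise forms of the asymptotic independence
of the groups predicted there.

\begin{rem}[On cycles]
By Lemma~\ref{l:iso}, the formula $v_j=\min_{i\preceq j}\lambda_i$ holds on
every acyclic graph. On a graph with a directed cycle it fails for some $j$ as
soon as all the $\lambda_i$ are equal.
\end{rem}

\begin{rem}[The logarithm is needed]
Take a cascade with $N=2$, $\lambda_1<\lambda_2$ and $x(0)=0$. The chain
$x_2-x_1$ is ergodic, so by time $t$ it makes of order $t$ independent
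excursions from $0$. Each reaches height $r$ with probability at least
$(\lambda_2/(\lambda_1+\lambda_2+\beta_{12}))^r$. Since $Q_2\le x_1$, we have
$\sup_{s\le t}(x_2(s)-Q_2(s))\ge a\log t$ with probability tending to one.
\end{rem}

\subsection{Open questions}

For a component with several processors, $\gamma_C$ and $\sigma_C$ are given by
moments over one cycle, and we have no closed formula for them. In a cluster
with several bottlenecks we have proved uniform exponential tails for the
relative coordinates, but not the existence of a limit law. Finally, the error
in Theorem~\ref{t:casc} is too large to describe a cascade whose length is
proportional to $t$.

\appendix
\section{Appendix}

\subsection{A return time estimate}

The following is a standard consequence of a geometric drift condition, cf.\
\cite[Chapter~15]{MT}.

\begin{lemma}\label{l:ret}
Let $H(n)\ge1$ be adapted, with $\sE(H(n+1)\,|\,\cF_n)\le\theta H(n)+c_0$ and
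$\theta<1$. Let $E_n\in\cF_n$ be events such that
$\sP(E_{n+1}\,|\,\cF_n)\ge p_0>0$ on $\{H(n)\le2c_0/(1-\theta)\}$. Let $\rho$
be the first $n\ge1$ for which $E_n$ occurs. Then
$\sP(\rho>n\,|\,\cF_0)\le cH(0)\theta_1^n$, where $c$ and $\theta_1<1$ depend
only on $\theta,c_0,p_0$.
\end{lemma}

\begin{proof}
Put $d=c_0/p_0$, $\theta'=(1+\theta)/2$ and $\theta_1=(\theta'+d)/(1+d)$.
Considering separately the cases $H(n)\le2c_0/(1-\theta)$ and
$H(n)>2c_0/(1-\theta)$, we find
\[
\sE\bigl((H(n+1)+d)\,\mathbf 1_{E_{n+1}^c}\,|\,\cF_n\bigr)
\le\theta'H(n)+d\le\theta_1(H(n)+d).
\]
Iterate this inequality.
\end{proof}

\subsection{Quoted results}

\begin{theorem}[\cite{KMT}; see {\cite[Chapter~7, Section~5]{EK}}]\label{t:KMT}
A Poisson process $A$ of rate $\lambda$ and a standard Brownian motion $w$ can
be coupled so that, for all $t\ge2$ and $r\ge0$,
\[
\sP\Bigl(\sup_{s\le t}|A(s)-\lambda s-\sqrt\lambda\,w(s)|>c\log t+r\Bigr)\le ce^{-ar},
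\]
where $c,a>0$ depend only on $\lambda$.
\end{theorem}

\begin{theorem}[\cite{Bar,GTW,TW}]\label{t:GUE}
Let $\Lambda_d$ be the largest eigenvalue of a $d\times d$ GUE matrix, that is,
of a Hermitian matrix $X$ with density proportional to
$\exp(-\frac12\mathrm{tr}\,X^2)$. For independent standard Brownian motions
$w_1,\dots,w_d$,
\[
\inf_{0=t_0\le\dots\le t_d=t}\ \sum_{i=1}^d\bigl(w_i(t_i)-w_i(t_{i-1})\bigr)
\]
has the law of $-\sqrt t\,\Lambda_d$. As $d\to\infty$,
$d^{1/6}(\Lambda_d-2\sqrt d)$ converges in distribution to the GUE Tracy--Widom
law.
\end{theorem}

\end{document}
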